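# Huber PCA and Pseudo Data PCA With Unknown Loadings: A Sharp Tail Threshold for Equivalence at Bounded Rank

Claude

*Autonomous unpublished manuscript*

This article studies when principal component analysis (PCA) under a composite asymmetric Huber function is equivalent to ordinary PCA of pseudo data. Lim and Oh (2016) compared the scores of the two methods at a common loading matrix. We compare the complete fits, in which the mean, loadings, and scores are all chosen by global minimization with no bound on the parameters. Consider a $p\times n$ signal of known rank whose weakest component has singular value $\sigma$. The weights are nonrandom, and the errors are independent with bounded densities, centered Huber scores, and a common expected curvature. Suppose that the rank and incoherence are bounded, $\min(n,p)\gg\log^3(n+p)$, and $C(n+p)\le\sigma^2=O(np)$ for a large constant $C$. For error tails of order $t^{-\alpha}$, we prove that the fits are asymptotically equivalent if and only if $\sigma^2\gg(np)^{1/\alpha}$. We also give sufficient conditions for growing rank, a bound that is uniform over observations, and an example showing that the required signal must increase with the rank.

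**Key Words:** Composite asymmetric Huber function; Global minimizer; Heavy tails; Principal component analysis; Pseudo data; Weak factors.

## 1. INTRODUCTION

### 1.1 Background

Let $x_1,\dots,x_n$ be the columns of a $p\times n$ data matrix $X$. The data-adaptive PCA (DPCA) of Lim and Oh (2016) solves

$$\min_{\mu,A,\xi}\ \sum_{j=1}^n\sum_{i=1}^p\rho_j\{(x_j-\mu-A\xi_j)_i\}\quad\text{subject to }A^TA=I_q,\tag{1}$$

where each $\rho_j$ is a weighted sum of asymmetric Huber functions. They asked whether (1) is equivalent to least-square PCA of pseudo data. Their Theorem 1 asserts that the sums over $j$ of the two sets of scores agree asymptotically if $n\epsilon q^2\to0$, where $\epsilon$ is the largest diagonal element of $AA^T$. The same $\mu$ and $A$ enter both criteria, so this is a regression result in the line of Huber (1973). Since $\epsilon\ge q/p$, it also requires $p\gg nq^3$.

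Regression with a given design has been studied further by Mammen (1989) and Lei, Bickel, and El Karoui (2018), among others. For unknown loadings, the closest results are those of Chen, Dolado, and Gonzalo (2021) for the quantile loss and He et al. (2023) for the Huber loss. Both assume a fixed number of strong factors and minimize over compact sets of loadings and scores. The Huber result also assumes symmetric errors with finite variance. Wang and Fan (2022) and Shen and Xia (2023) obtained optimal rates for well-initialized gradient methods, assuming at least two moments. In the other direction, Han, Kim, and Jung (2024) showed that low-rank fits with an elementwise Huber loss have very low breakdown points. These results leave open when the unrestricted minimizer of (1) behaves like PCA of pseudo data.

### 1.2 Motivation and Main Idea

An unrestricted fit can discard its weakest component and spend the freed dimension on a single cell. Discarding a component with singular value $\sigma$ costs at most about $\sigma^2$. Fitting an error of size $T$ gains about $T$, because the loss grows linearly. Thus equivalence should fail when the largest error is much greater than $\sigma^2$.

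We show that, for incoherent signals of bounded rank with $C(n+p)\le\sigma^2=O(np)$, this is the only obstruction under the conditions of Section 2. The main task is to exclude every other low-rank matrix that might exploit the tails of the errors. We prove that the large entries of any low-rank matrix lie in a staircase-shaped set of controlled area, and that no such set contains many large errors. This localizes all global minimizers without compactness and without a logarithmic loss in the signal condition. A local comparison with the pseudo data fit then gives the equivalence.

## 2. DATA-ADAPTIVE PCA WITH UNKNOWN LOADINGS

### 2.1 Loss Function and Model

Choose units in which the Huber cutoff is 1. A composite asymmetric Huber function with weights $w_k$ and skewness parameters $\tau_k$ satisfies $\rho(0)=0$ and has derivative

$$\psi(u)=\begin{cases}a^+\min(u,1),&u\ge0,\\ a^-\max(u,-1),&u<0,\end{cases}\qquad a^+=\sum_kw_k\tau_k,\quad a^-=\sum_kw_k(1-\tau_k).$$

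We allow a different function $\rho_{ij}$ of this form in each cell.

Let each of $J_1$ ($p\times p$) and $J_2$ ($n\times n$) be either the identity or the centering matrix. Put

$$G^\circ=J_1GJ_2,\qquad\mathcal M=\{G:\operatorname{rank}G^\circ\le q\},\qquad q\ge1.$$

Problem (1) is the case in which $J_1=I_p$ and $J_2$ centers. Allowing the other cases makes the setting invariant under transposition. Our model is $X=L+E$, where $E=(e_{ij})$ and $L$ is nonrandom with $\operatorname{rank}L^\circ=q$. A *DPCA fit* is any global minimizer $\hat L$ over $\mathcal M$ of

$$\mathcal R(G)=\sum_{i,j}\rho_{ij}(X_{ij}-G_{ij}).$$

One exists because $\mathcal M$ is closed and $\mathcal R$ is coercive. We use two conditions, with fixed $K\ge1$ and $\alpha>1$.

**(A1)** The slopes $a_{ij}^\pm\in[1/K,K]$ are nonrandom. The errors are independent with densities bounded by $K$. For all $i,j$, we have $\mathbb E\psi_{ij}(e_{ij})=0$ and $\mathbb E\psi'_{ij}(e_{ij})=\kappa\ge1/K$.

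**(A2)** $\Pr(|e_{ij}|>t)\le Kt^{-\alpha}$ for all $i,j$ and $t>0$.

Neither symmetry nor finite variance is required. For iid errors and a common loss, the centering in (A1) can be arranged by shifting $\mu$.

The pseudo data are

$$\tilde X=L+W,\qquad W_{ij}=\psi_{ij}(e_{ij})/\kappa,$$

and $\tilde L$ denotes their least-square fit in $\mathcal M$, that is, their ordinary PCA fit. Lim and Oh use $1/2$ in place of $1/\kappa$, which corresponds to scaling the weights so that $\kappa=2$. Some normalization is necessary, since a common multiple of the weights changes $\psi$ but not $\hat L$.

We call the two methods *equivalent* if, uniformly over DPCA fits,

$$\|\hat L-\tilde L\|_F=o_P(\|\tilde L-L\|_F).$$

### 2.2 Equivalence With Pseudo Data-Based PCA

Let $\sigma$ be the $q$th singular value of $L^\circ$. Let $P$ and $Q$ be the orthogonal projections onto $\operatorname{col}(L^\circ)\oplus\ker J_1$ and $\operatorname{row}(L^\circ)\oplus\ker J_2$. In problem (1), $P=AA^T$ for the true loadings. Define

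$$N=n+p,\qquad m=\min(n,p),\qquad\nu=\max\{p\max_iP_{ii},\ n\max_jQ_{jj}\},\qquad\bar\nu=\nu+\log N,$$

$$S=\min(\sigma^2/\nu,\ np/\nu^2),\qquad\eta=\bar\nu\sqrt{(\log N)/m},\qquad T=\max_{i,j}|e_{ij}|.$$

We always have $\nu\ge q$. Bounded $\nu$ means bounded rank and incoherence. Limits are taken as $N\to\infty$.

**Theorem 1.** Assume (A1), (A2), and $\eta\to0$. There are constants $C_0,C$, depending only on $K$ and $\alpha$, with the following property. If $S\ge C_0q^2N$, then outside an event whose probability tends to zero, the inequality $T\le S/(C_0q)$ implies that every DPCA fit satisfies

$$\|\hat L-\tilde L\|_F\le C\eta\,\|\tilde L-L\|_F,\qquad C^{-1}\sqrt{qN}\le\|\tilde L-L\|_F\le C\sqrt{qN}.$$

For bounded $\nu$, the signal condition is $\sigma\ge C\sqrt{n+p}$, which is the order of the largest singular value of the pseudo noise $W$. There is no condition on the largest singular value of $L$ or on gaps between its nonzero singular values. If the errors have a fixed common law with finite variance, then $T=o_P(\sqrt{np})$, so the condition on $T$ holds with probability tending to one.

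The next result treats individual observations. A single subscript $j$ on a matrix denotes its $j$th column.

**Theorem 2.** Under the conditions of Theorem 1, outside an event whose probability tends to zero, $T\le S/(C_0q)$ implies that every DPCA fit satisfies

$$\max_j\|\hat L_j-\tilde L_j\|+\max_j\|P(\hat L_j-L_j)-PW_j\|\le C\lambda,\qquad\lambda=\eta\sqrt{qN}\left(\frac{\sqrt p}{\sigma}+\sqrt{\frac{\bar\nu}{n}}\right).$$

The transposed statement holds for rows.

For example, $\lambda\to0$ when $\nu$ is bounded, $n\asymp p$, and $\sigma^2\gg n\log^3n$. In problem (1), with scores normalized to sum to zero, the first term gives $\max_j\|\hat A\hat\xi_j-\tilde A\tilde\xi_j\|\le2C\lambda$. The second term shows that $A^T(\hat L_j-\mu)$ is within $C\lambda$ of $A^T(\tilde X_j-\mu)$. The latter is the pseudo data score computed with the true mean and loadings.

## 3. LIMITS OF THE EQUIVALENCE

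We now turn to necessity.

**Theorem 3.** Assume (A1). There is a constant $C_1$, depending only on $K$, with the following property. If $\sigma^2\ge C_1qN$, then outside an event whose probability tends to zero, $T\ge C_1\sigma^2$ implies that every DPCA fit satisfies

$$\|\hat L-\tilde L\|_F\ge\sigma/2\ge\|\tilde L-L\|_F.$$

Theorems 1 and 3 together identify the threshold.

**Corollary 1.** Assume (A1), $\nu=O(1)$, and $\log^3N=o(m)$. Suppose that $\Pr(|e_{ij}|>t)\asymp t^{-\alpha}$ uniformly in $i,j$ and $t\ge1$, where now $\alpha>0$ is arbitrary. If $CN\le\sigma^2=O(np)$ for a sufficiently large constant $C$, then the two methods are equivalent if and only if

$$\frac{\sigma^2}{(np)^{1/\alpha}}\to\infty.$$

This covers Student and skewed $t$ errors with $\alpha$ degrees of freedom, centered as in (A1). For strong factors, $\sigma^2\asymp np$, equivalence holds exactly when $\alpha>1$. In particular, it fails for Cauchy errors, although the pseudo noise is bounded.

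When the rank grows, a second obstruction appears even for bounded errors.

**Proposition 1.** Let $n=p$ be divisible by $q$, with $q\to\infty$, $q^4=o(n)$, and $n\ll\sigma^2\ll qn$. For problem (1) with the symmetric Huber loss, there are signals with $\nu=O(q)$ and a fixed bounded symmetric error law satisfying (A1) for which the two methods are not equivalent.

All proofs are given in the supplementary materials below.

## 4. CONCLUDING REMARKS

We have determined, under the conditions of Corollary 1, exactly when the joint minimization (1) is equivalent to PCA of pseudo data. The results concern estimated loadings, and they do not formally contain the fixed-loading statement of Lim and Oh.

The dependence on a growing rank is not settled. When $\nu\asymp q$, Theorem 1 requires $\sigma^2\gtrsim q^3N$ and $q^4\lesssim m$, while Proposition 1 shows only that the order $qN$ cannot be lowered. We have also assumed a known rank and nonrandom weights. Estimated weights, and the question of whether an iterative algorithm reaches the global minimizer, are left for future work.

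## SUPPLEMENTARY MATERIALS

### S.1 Preliminaries

The positive constants $c,C$ depend only on $K$ and $\alpha$, and "whp" means with probability tending to one. The norm $\|\cdot\|$ is Euclidean or spectral, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. Subtracting $L-L^\circ$ from the data shifts both fits equally, so we assume $L=L^\circ$. Put

$$r=2q+2,\quad\epsilon_1=\nu/p,\quad\epsilon_2=\nu/n,\quad\delta=\bar\nu/\sqrt m,\quad s=\sqrt{\bar\nu/n},\quad\zeta=s\sqrt N,\quad\beta=\eta\sqrt{qN}.$$

Differences of elements of $\mathcal M$ have rank at most $r$. We use four standard facts.

**(F1)** If $w$ has independent centered entries bounded by $B$, then $\Pr(|a^Tw|>uB\|a\|)\le2\exp(-u^2/2)$. By a net argument, a fixed projection of rank $k$ maps $w$ to a vector of norm at most $CB(\sqrt k+u)$, except with probability $2\exp(-u^2)$. Also, $\|W\|\le C\sqrt N$ whp (Vershynin 2018, Theorems 2.2.6 and 4.4.5).

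**(F2)** Any set of $k\times k'$ matrices of rank at most $r'$ and Frobenius norm at most $B$ has a $u$-net of log-cardinality at most $Cr'(k+k')\log(2+B/u)$ (Candès and Plan 2011, Lemma 3.1).

**(F3)** Suppose that a process has sub-Gaussian increments on a set of diameter $B$ with covering numbers $\mathcal N(v)$. Then its oscillation is at most $C\{\int_0^B\sqrt{\log\mathcal N(v)}\,dv+uB\}$, except with probability $2\exp(-u^2)$ (Vershynin 2018, Theorem 8.1.6).

**(F4)** Suppose that independent positive semidefinite $d\times d$ matrices have norms at most $B$, and that their sum has expectation at least $aI$. Then the sum is at least $aI/2$, except with probability $d\exp\{-a/(8B)\}$ (Tropp 2012, Theorem 1.1).

Define

$$h(x)=\min(x^2,|x|),\qquad f_{ij}(x)=\rho_{ij}(e_{ij}-x)-\rho_{ij}(e_{ij}),$$

$$H(\Delta)=\sum_{i,j}h(\Delta_{ij}),\qquad F(\Delta)=\sum_{i,j}f_{ij}(\Delta_{ij})=\mathcal R(L+\Delta)-\mathcal R(L).$$

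Let $a_0=1/(8K^3)$ and $\omega_{ij}=1\{|e_{ij}|\le1-2a_0\}$. By (A1), $\Pr(|e_{ij}|<1)\ge K^{-2}$, and hence $\mathbb E\omega_{ij}\ge1/(2K^2)$. Since $\psi'_{ij}\ge1/K$ almost everywhere on $(-1,1)$,

$$f_{ij}(y+x)-f_{ij}(y)\ge-x\psi_{ij}(e_{ij}-y)+c\,\omega_{ij}h(x)\qquad(|y|\le a_0).\tag{2}$$

Subadditivity of $\sqrt h$ gives

$$h(x+y)\ge h(x)/2-y^2.\tag{3}$$

Let $\Pi D=PD+DQ-PDQ$. This orthogonal projection maps each coordinate matrix to a matrix of squared Frobenius norm at most $2\nu/m$. If $\eta\to0$, then $m/(\nu\log N)\to\infty$. So (F4) and (F1) give, whp and for all $j$,

$$\sum_{i,k}\omega_{ik}D_{ik}^2\ge c\|D\|_F^2\ \text{ if }D=\Pi D,\qquad\sum_i\omega_{ij}x_i^2\ge c\|x\|^2\ \text{ if }x=Px,\qquad\|PW_j\|\le C\sqrt{\bar\nu}.\tag{4}$$

The same holds for rows. The first bound is the tangent space estimate familiar from Candès and Recht (2009).

For $G\in\mathcal M$, define $\sigma(G)$, $P(G)$, and $Q(G)$ as for $L$. We abbreviate $\hat P=P(\hat L)$, $\tilde Q=Q(\tilde L)$, and so on. The following elementary lemma also holds in transposed form.

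**Lemma 1.** Let $G^\circ$ and $G'^\circ$ have rank $q$, and put $D=G'-G$.

(a) $\{I-P(G')\}D\{I-Q(G)\}=0$.

(b) If $Q(G)y=0$, then $\|Q(G')y\|\le\|Dy\|/\sigma(G')$. Hence $\|Q(G')-Q(G)\|\le\|D\|/\max\{\sigma(G),\sigma(G')\}$.

(c) If $P(G)Z=0$ and $ZQ(G)=0$, then $\langle Z,D\rangle\le\|Z\|\,\|D\|_F^2/\{2\sigma(G)\}$.

*Proof.* In (a), $D$ may be replaced by $G'^\circ-G^\circ$, and each term is annihilated on one side.

In (b), $G'^\circ y=J_1Dy$, and $Q(G')y$ is the projection of $y$ onto the row space of $G'^\circ$. This gives the first claim. The second follows because projections $Q_1,Q_2$ of equal rank satisfy $\|Q_1-Q_2\|=\|Q_1(I-Q_2)\|$.

In (c), rescale so that $\|Z\|=\sigma(G)$. By the Eckart–Young theorem, $G$ is a nearest point of $\mathcal M$ to $G+Z$. Thus $\|Z\|_F^2\le\|Z-D\|_F^2$. ∎

### S.2 The Pseudo Data Fit

Put $\tilde\Delta=\tilde L-L$ and $Z=\tilde X-\tilde L=W-\tilde\Delta$. The fit truncates the singular value decomposition of $\tilde X^\circ$, so

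$$\tilde PZ=0,\qquad Z\tilde Q=0,\qquad\|Z\|\le\|W\|,\qquad\|\tilde\Delta\|\le2\|W\|.\tag{5}$$

We use a leave-one-out argument, as in Abbe et al. (2020). For a given $j$, let $L'$ be the PCA fit obtained after replacing $W_j$ by zero. Denote its residual by $Z'$ and its projections by $P',Q'$. These objects are independent of $E_j$ and satisfy the analog of (5).

**Lemma 2.** Assume (A1) and $\sigma^2\ge CN$ for a sufficiently large $C$. Whp, for all $j$,

$$\|\tilde L-L'\|_F+\|\tilde\Delta_j\|\le C\zeta,\qquad\|\tilde Q_j\|\le Cs,\qquad\|\tilde\Delta\|_\infty+\|\Pi\tilde\Delta\|_\infty\le C\delta,$$

and $c\sqrt{qN}\le\|\tilde\Delta\|_F\le C\sqrt{qN}$.

*Proof.* By (F1), whp $\|W\|\le C\sqrt N\le\sigma/16$ and $\|P'W_j\|\le C\sqrt{\bar\nu}$ for all $j$. Then $\sigma(\tilde L)$ and $\sigma(L')$ are at least $\sigma/2$.

Since $P'Z'=0$, we have $P'(L'-L)_j=0$. Lemma 1(a) therefore gives

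$$\|(L'-L)_j\|=\|(I-P')(L'-L)Q_j\|\le2\|W\|\sqrt{\epsilon_2}.$$

Applying Lemma 1(b) to the $j$th column of $I-Q$ yields $\|Q'_j\|\le2\sqrt{\epsilon_2}$.

Let $D=\tilde L-L'$. Optimality of $\tilde L$ and Lemma 1(c) give

$$\|D\|_F^2\le2\langle Z',D\rangle+2W_j^TD_j\le\tfrac12\|D\|_F^2+2W_j^TD_j.$$

By Lemma 1(a), $(I-P')D_j=(I-P')D\tilde Q_j$. Together with Lemma 1(b), this shows that

$$\|D\|_F\le4\|P'W_j\|+4\|W\|\,\|\tilde Q_j\|,\qquad\|\tilde Q_j\|\le2\sqrt{\epsilon_2}+2\|D\|_F/\sigma.$$

Solving these inequalities gives the first two claims. Their transposes hold as well.

Next, Lemma 1(a) gives $\tilde\Delta=\tilde P\tilde\Delta+\tilde\Delta Q-\tilde P\tilde\Delta Q$. By the Cauchy–Schwarz inequality, every entry of each term is at most $C\bar\nu\sqrt{N/(np)}\le C\delta$ in modulus. Replacing $\tilde P$ by $P$ bounds $\Pi\tilde\Delta$ in the same way.

The upper Frobenius bound follows from (5). For the lower bound, assume by symmetry that $n\ge p$. The density bound gives $\mathbb EW_{ij}^2\ge c$, so $\|PW\|_F^2$ has mean at least $cqn$. Its variance is at most $Cq^2n$. Hence, whp,

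$$\|\tilde\Delta\|_F\ge\|\tilde PW\|_F\ge\|PW\|_F-\|\tilde P-P\|_F\|W\|\ge c\sqrt{qN}-C\sqrt q\,N/\sigma.$$

The signal condition absorbs the last term. ∎

Define the remainder $\phi_{ij}(x)=\psi_{ij}(e_{ij}-x)-\psi_{ij}(e_{ij})+\kappa x$ and its mean function $\bar\phi_{ij}(x)=\mathbb E\phi_{ij}(x)$. Both are $C$-Lipschitz and vanish at zero. Since $\psi'_{ij}$ is a step function with at most three jumps and the density is bounded, $|\bar\phi_{ij}(x)|\le Cx^2$. We apply these functions entrywise. Then

$$\psi(X-\tilde L)=\kappa Z+\phi(\tilde\Delta).\tag{6}$$

**Lemma 3.** Under the conditions of Lemma 2, whp $|\langle\phi(\tilde\Delta),D\rangle|\le C\beta\|D\|_F$ for all $D$ of rank at most $r$.

*Proof.* Consider pairs $\Delta,D$ of rank at most $r$ with $\|\Delta\|_\infty\le C\delta$ and $\|D\|_F=1$. Take nets of mesh $\delta$ for $\Delta$ and $1/N$ for $D$. By (F2), they have log-cardinality at most $CqN\log N$. By (F1) and a union bound, whp

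$$|\langle\phi(\Delta)-\bar\phi(\Delta),D\rangle|\le C\delta\sqrt{qN\log N}=C\beta$$

on the nets. Passing to an arbitrary pair changes the left side by at most $C\delta$. Finally, $\|\bar\phi(\tilde\Delta)\|_F\le C\|\tilde\Delta\|_\infty\|\tilde\Delta\|_F\le C\beta$. ∎

### S.3 Localization of the Global Minimizer

Call a set $Y$ of cells a *staircase* if its column sections are nested. After permuting rows and columns, it is a Young diagram. If $k$ is the side of the largest square in that diagram, then $k\le\sqrt{|Y|}$, and the first $k$ rows and first $k$ columns cover $Y$.

The next lemma is related to the bounds on heavy coordinates and total sensitivity in Clarkson, Wang, and Woodruff (2019) and Musco et al. (2022). Its proof uses the usual probabilistic deletion argument.

**Lemma 4.** If $\operatorname{rank}\Delta\le r$ and $t>0$, then the cells with $|\Delta_{ij}|>t$ lie in a staircase of size at most $4r\sum_{i,j}\min(\Delta_{ij}^2/t^2,1)$.

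*Proof.* Take $t=1$ and put $v_j=\sum_i\min(\Delta_{ij}^2,1)$. Let $I(v)$ be the set of rows that have an entry of modulus greater than 1 in some column with $v_j\le v$. We claim that $k=|I(v)|\le4rv$.

We may assume $k\ge1$, so that $v\ge1$. For each $i\in I(v)$, choose such a column $j(i)$, allowing repetitions. The $k\times k$ matrix

$$M_{ii'}=\Delta_{i,j(i')}/\Delta_{i',j(i')}$$

has unit diagonal and rank at most $r$, and $\sum\min(M_{ii'}^2,1)\le kv$. For $U\subset I(v)$, set

$$\ell(U)=|U|-\sum_{i,i'\in U,\ i\ne i'}\min(M_{ii'}^2,1).$$

Keeping each index independently with probability $1/(2v)$ gives $\mathbb E\ell(U)\ge k/(4v)$. Now take a maximizer $U$ of smallest size. Its principal submatrix $M_U$ has no off-diagonal entry of modulus at least 1, since deleting an index of such an entry would not decrease $\ell$. By the Eckart–Young theorem,

$$k/(4v)\le\ell(U)=|U|-\|M_U-I\|_F^2\le r.$$

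This proves the claim. The required staircase is $\{(i,j):i\in I(v_j)\}$. ∎

**Lemma 5.** Assume (A1) and (A2). There is a constant $C_2$ such that, for any nonrandom $R\ge C_2q^2N$, the following holds whp. If $T\le R/(C_2q)$, then $F(\Delta)>0$ for every $\Delta$ with rank at most $r$ and $H(\Delta)\ge R$.

*Proof.* Since $F$ is convex and $F(0)=0$, scaling reduces the claim to the case $H(\Delta)=R$.

Let $\theta\in(0,1)$ be a small constant, and put $\vartheta=\theta/r$ and $\pi_t=K(2/t)^\alpha$. Choose $b=C_\theta r^{1/\alpha}\ge2$ so that $\pi_b\le\vartheta/4$. Write $\bar x$ for $x$ clipped to $[-b,b]$. Sums over $t$ run through $b,2b,4b,\dots$.

If $|x|\ge2$ and $|e_{ij}|\le|x|/2$, then $\operatorname{sign}(x)f'_{ij}(x)\ge1/K$. In all cases $|f'_{ij}|\le K$. Integration gives

$$f_{ij}(x)\ge f_{ij}(\bar x)+K^{-1}(|x|-b)_+-2K\sum_tt\,1\{|x|>t,\ |e_{ij}|>t/2\}.$$

By (2), $\mathbb Ef_{ij}(\bar x)\ge ch(\bar x)$. Thus, with $c_1>0$ depending only on $K$,

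$$F(\Delta)\ge c_1R-|\mathbb G(\Delta)|-2K\sum_tt\,n_t,\tag{7}$$

where $\mathbb G(\Delta)=F(\bar\Delta)-\mathbb EF(\bar\Delta)$, and $n_t$ counts the cells with $|\Delta_{ij}|>t$ and $|e_{ij}|>t/2$.

*Step 1: The counts.* Let $Y_t$ be the staircase from Lemma 4. Since $\sum_tt\min(x^2/t^2,1)\le4h(x)$,

$$\sum_tt|Y_t|\le16rR.\tag{8}$$

First suppose that $t\le t_*:=N/\log^2N$. Put $\chi_{ij}=1\{|e_{ij}|>t/2\}$, so that $\mathbb E\chi_{ij}\le\pi_t$. For an ordered list of distinct rows $i_1,\dots,i_k$, define

$$U_{lj}=\sum_{a\le l}(\chi_{i_aj}-\vartheta),\qquad M_j=\max_{0\le l\le k}U_{lj}.$$

A positive maximum is attained at a step with $\chi_{i_lj}=1$. Also, $\mathbb E\exp(\chi_{ij}-\vartheta)\le\exp(-\vartheta/2)$. Therefore

$$\mathbb E\exp(M_j)\le1+\sum_{l=1}^k\mathbb E\{\chi_{i_lj}\exp(U_{lj})\}\le1+3\pi_t\sum_{l\ge0}\exp(-l\vartheta/2)\le1+C\pi_t/\vartheta.$$

The columns are independent, so Markov's inequality gives

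$$\sum_jM_j\le CN\pi_t/\vartheta+3k\log N$$

except with probability $N^{-3k}$. There are at most $N^k$ lists of length $k$ and $O(\log N)$ levels $t\le t_*$. Hence, whp, this bound and its transpose hold for all lists and all such levels.

Cover $Y_t$ by its first $k\le\sqrt{|Y_t|}$ rows and columns. Each column section of $Y_t$ meets the list of rows in an initial segment, and likewise after transposition. It follows that

$$n_t\le2\vartheta|Y_t|+CN\pi_t/\vartheta+6\sqrt{|Y_t|}\log N\le3\vartheta|Y_t|+C(N\pi_t+\log^2N)/\vartheta.$$

Now suppose that $t>t_*$, and fix an integer $d>2/(\alpha-1)$. The probability that some row or column contains $d$ errors of modulus greater than $t_*/2$ is at most $N(N\pi_{t_*})^d\to0$. Otherwise,

$$n_t\le2d\sqrt{|Y_t|}\le\vartheta|Y_t|+d^2/\vartheta.$$

Moreover, $n_t=0$ for $t\ge2T$. We sum over $t$, using (8), $\sum_tt\pi_t\le C$, and $\sum_{t\le t_*}t\log^2N\le2N$. This gives

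$$\sum_tt\,n_t\le48\theta R+Cr(N+T)/\theta.\tag{9}$$

*Step 2: The clipped process.* Put $t_l=2^lR/N$ and $k_l=N/2^l$. Let $B_0$ be the set of all cells. For $l\ge1$, let $B_l$ consist of the cells whose row and column each contribute more than $t_l$ to $H(\Delta)$. These are nested rectangles with at most $k_l$ rows and columns, and they are empty once $k_l\le1$.

Let $\Delta^{(l)}$ equal $\Delta$ on $B_l\setminus B_{l+1}$ and zero elsewhere. It has rank at most $2r$ and entries of modulus at most $t_{l+1}$. Thus

$$\|\Delta^{(l)}\|_F^2\le t_{l+1}R,\qquad\|\bar\Delta^{(l)}\|_F^2\le bR,\qquad\mathbb G(\Delta)=\sum_l\mathbb G(\Delta^{(l)}).$$

The number of possible rectangles $B_l$ is at most $\exp\{Ck_l(l+1)\}$. Clipping is a contraction, so by (F2) the set of possible $\bar\Delta^{(l)}$, with zero adjoined, satisfies

$$\log\mathcal N(v)\le Ck_l\{l+1+r\log(2+\sqrt{t_{l+1}R}/v)\}.$$

This set has diameter at most $2\sqrt{bR}$. By (F1), $F-\mathbb EF$ has sub-Gaussian increments in the Frobenius metric. Apply (F3) with $u=\sqrt{\log N}$ at each of the $O(\log N)$ levels. Whp, uniformly in $\Delta$,

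$$|\mathbb G(\Delta)|\le C\sqrt{bR}\sum_{l\le\log_2N}\left(\sqrt{rk_l\log t_{l+1}}+\sqrt{\log N}\right)\le CR\sqrt{\frac{br\log t_0}{t_0}}.\tag{10}$$

Finally, fix $\theta$ with $96K\theta\le c_1/4$. We have $br=C_\theta r^{1+1/\alpha}$ with $\alpha>1$, and $t_0\ge C_2r^2/16$. For large $C_2$, the right side of (10) is therefore at most $c_1R/4$, uniformly in $r$. Increasing $C_2$ also makes $2K$ times the last term of (9) at most $c_1R/4$. By (7), $F(\Delta)\ge c_1R/4$. ∎

### S.4 Proof of Theorem 1

Let $\gamma\le1/4$ be a small constant, put $R=\gamma^2S$, and take $C_0\ge C_2/\gamma^2$ sufficiently large. Work on the events of (4) and Lemmas 2, 3, and 5. Suppose that $T\le S/(C_0q)$, and let $\Delta=\hat L-L$. Since $F(\Delta)\le0$, Lemma 5 and the definition of $S$ give

$$H(\Delta)\le R,\qquad\nu R\le\gamma^2\sigma^2,\qquad\epsilon_1\epsilon_2R\le\gamma^2.\tag{11}$$

*Step 1: The fitted loading space.* Separate the entries of $\Delta$ at modulus 1, writing $\Delta=\Delta'+\Delta''$ with $\|\Delta'\|_F^2\le R$ and $\|\Delta''\|_1\le R$. If $y=Qy$, then $\|y\|_\infty\le\sqrt{\epsilon_2}\|y\|$, and similarly for $P$. Hence

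$$\|\Delta'y\|\le\sqrt R\|y\|,\qquad\|\Delta''y\|_1\le R\sqrt{\epsilon_2}\|y\|,\qquad\|P\Delta Q\|\le\sqrt R+R\sqrt{\epsilon_1\epsilon_2}\le2\sqrt R.\tag{12}$$

Let $L^+$ be the Moore–Penrose inverse of $L$. If $x=Px$, then $J_1(x+\Delta L^+x)=\hat L^\circ L^+x$. So the map $x\mapsto x+\Delta L^+x$ sends the range of $P$ into the range of $\hat P$. It is injective because $\|P\Delta L^+\|\le2\gamma$. Comparing dimensions shows that it is onto and that $\hat L^\circ$ has rank $q$.

*Step 2: Individual rows and columns.* Fix $j$, and put $F_j(x)=\sum_if_{ij}(x_i)$ and $z=\Delta Q_j$. Adding a vector in the range of $\hat P$ to column $j$ keeps $\hat L$ in $\mathcal M$. By Lemma 1(a), $\Delta_j-z$ lies in that range. Consequently,

$$\Delta_j=z+x^*+\Delta L^+x^*,$$

where $x^*$ minimizes the convex function $\Phi(x)=F_j(z+x+\Delta L^+x)$ over the range of $P$.

Take $x=Px$ with $\|x\|=\epsilon_1^{-1/2}$, so that $\|x\|_\infty\le1$. By (2), (4), and $\bar\nu\epsilon_1\le\delta^2\to0$,

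$$F_j(x)\ge c/\epsilon_1-C\sqrt{\bar\nu/\epsilon_1}\ge c'/\epsilon_1.$$

Since $f'_{ij}$ is $K$-Lipschitz, (11) and (12) give

$$|F_j(z+x)-F_j(z)-F_j(x)|\le K\sum_i|z_ix_i|\le K\left(\sqrt{R\epsilon_2/\epsilon_1}+R\epsilon_2\right)\le2K\gamma/\epsilon_1.$$

They also give

$$\|\Delta L^+x\|_1\le\frac{\sqrt{pR}+R\sqrt{\epsilon_2}}{\sigma\sqrt{\epsilon_1}}\le2\gamma/\epsilon_1.$$

Thus $\Phi(x)-\Phi(0)\ge(c'-4K\gamma)/\epsilon_1>0$ for small $\gamma$. By convexity, $\|x^*\|\le\epsilon_1^{-1/2}$. Therefore

$$\|P\Delta_j\|\le2\sqrt{R\epsilon_2}+(1+2\gamma)\epsilon_1^{-1/2}\le2\epsilon_1^{-1/2}.\tag{13}$$

By transposition, every row of $\Delta Q$ has norm at most $2\epsilon_2^{-1/2}$. Its $i$th row also has norm at most $\sqrt{H_i}+\sqrt{\epsilon_2}H_i$, where $H_i=\sum_jh(\Delta_{ij})$. The smaller of these two bounds is at most $2\sqrt{H_i}$, so $\|\Delta Q\|_F\le2\sqrt R$. Step 1 gives $\|\hat P-P\|=\|(I-\hat P)P\|\le\|\Delta L^+\|$. We conclude that

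$$\|\hat P-P\|\le2\gamma,\qquad\|\Pi\Delta\|_\infty\le2+2+2\gamma\le5.\tag{14}$$

*Step 3: Comparison of the fits.* Let $D=\hat L-\tilde L$. By (14) and Lemma 2, $\|\Pi D\|_\infty\le6$. Lemma 1(a) gives

$$D-\Pi D=(\hat P-P)D(I-Q)+(I-\hat P)D(\tilde Q-Q).$$

By (14) and Lemma 1(b), this matrix has Frobenius norm at most $(2\gamma+C\sqrt N/\sigma)\|D\|_F$. For small $\gamma$ and large $C_0$, (3) and (4) now yield

$$\sum\omega_{ij}h(D_{ij})\ge\tfrac1{12}\sum\omega_{ij}(\Pi D)_{ij}^2-\|D-\Pi D\|_F^2\ge c\|D\|_F^2.$$

Since $\|\tilde\Delta\|_\infty\le C\delta\to0$, we may apply (2) with $y=\tilde\Delta_{ij}$. Using (6), Lemma 1(c), and Lemma 3, we obtain

$$\begin{aligned}0\ge\mathcal R(\hat L)-\mathcal R(\tilde L)&\ge c\|D\|_F^2-\kappa\langle Z,D\rangle-\langle\phi(\tilde\Delta),D\rangle\\&\ge(c-C\sqrt N/\sigma)\|D\|_F^2-C\beta\|D\|_F.\end{aligned}$$

Hence $\|D\|_F\le C\beta$. The Frobenius bounds of Lemma 2 complete the proof. ∎

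### S.5 Proof of Theorem 2

Keep $D=\hat L-\tilde L$ and fix $j$. Put $z=D\tilde Q_j$, and let $g$ be the $j$th column of $\psi(X-\tilde L)$. Then $\|z\|\le C\beta s$ and $\|g\|\le K\sqrt p$.

By Lemma 1(a), $D_j-z$ lies in the range of $\hat P$. So the loss of column $j$ at $\hat L_j$ is at most its loss at $\tilde L_j+z$. By (2) and the Lipschitz property of $\psi$,

$$c\sum_i\omega_{ij}h(D_{ij})\le\|\hat Pg\|\,\|D_j-z\|+K\|z\|^2.$$

By (13), (14), and Lemma 2, we have $\|PD_j\|_\infty\le3$ and $\|(I-P)D_j\|\le\|z\|+2\gamma\|D_j\|$. For small $\gamma$, (3) and (4) bound the left side below by $c\|D_j\|^2-C\|z\|^2$. It follows that

$$\|D_j\|\le C(\beta s+\|\hat Pg\|).\tag{15}$$

Write $\phi_j$ for the remainder map of column $j$, and let $L',P'$ be the leave-one-out objects of Section S.2. We have $\|\hat P-\tilde P\|\le C\beta/\sigma$, $\|\tilde P-P'\|\le C\zeta/\sigma$, and $\zeta\le\beta$. By (5) and (6),

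$$\|\hat Pg\|\le\|P'\phi_j(\tilde\Delta_j)\|+C\beta\sqrt p/\sigma.\tag{16}$$

By Lemma 1(a), the vector $x=\tilde\Delta_j-(\tilde L-L')\tilde Q_j$ lies in the affine space $(L'-L)_j+\operatorname{range}P'$. This space is independent of $E_j$. Lemma 2 gives

$$\|x-\tilde\Delta_j\|\le C\zeta s,\qquad\|x\|_\infty\le\delta':=C(\delta+\zeta s).$$

Condition on the other columns. The points of the affine space with supremum norm at most $\delta'$ have a $\delta'$-net of size at most $(C\sqrt p)^{q+1}$. By (F1), a union bound, and Lipschitz continuity, whp

$$\|P'\{\phi_j(x)-\bar\phi_j(x)\}\|\le C\delta'\sqrt{q\log N}$$

for all such points and all $j$. Also, $\|\bar\phi_j(\tilde\Delta_j)\|\le C\delta\zeta$. Since $\zeta\ge1$ and $s\le\delta$,

$$\|P'\phi_j(\tilde\Delta_j)\|\le C\left(\delta'\sqrt{q\log N}+\zeta s+\delta\zeta\right)\le C\delta\zeta\sqrt{q\log N}=C\beta s.$$

With (15) and (16), this proves $\max_j\|D_j\|\le C\lambda$.

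For the second term in the theorem, (5) gives

$$P\tilde\Delta_j-PW_j=(\tilde P-P')W_j+(P'-P)W_j-(\tilde P-P)\tilde\Delta_j.$$

The matrix $P'-P$ is independent of $W_j$, has rank at most $r$, and has norm at most $C\sqrt N/\sigma$. By (F1) and Lemma 2, whp all three terms have norm at most $C\zeta\sqrt N/\sigma$, for all $j$. Finally, $Nm\le2np$ implies $\zeta\sqrt N\le C\beta\sqrt p$, so this bound is at most $C\lambda$. ∎

### S.6 Proofs of the Results in Section 3

Convexity gives $F(\Delta)\ge-\kappa\langle W,\Delta\rangle$. Hence, on the event $\|W\|\le C\sqrt N$,

$$F(\hat L-L)\ge-C\sqrt{qN}\,\|\hat L-L\|_F,\qquad\|\tilde L-L\|_F\le C\sqrt{qN},\tag{17}$$

where the second bound comes from (5). On the same event, every $\Delta$ of rank $k$ satisfies

$$F(\Delta)\le C\sqrt{kN}\,\|\Delta\|_F+K\|\Delta\|_F^2.\tag{18}$$

These constants depend only on the $K$ in (A1).

*Proof of Theorem 3.* Remove the last singular component of $L$ to obtain $L_-$. By (18), $F(L_--L)\le C\sigma^2$. Form $G$ by replacing the entry of $L_-$ at a cell attaining $T$ with the observed value. Then $G$ has rank at most $q$, so $G\in\mathcal M$.

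The residual that was removed has modulus at least $T-\sigma$, and $\rho_{ij}(u)\ge(|u|-1)/K$. For large $C_1$,

$$F(\hat L-L)\le F(G-L)\le C\sigma^2-(T-\sigma-1)/K\le-T/(2K).$$

By (17), $\|\hat L-L\|_F\ge cT/\sqrt{qN}\ge\sigma$ and $\|\tilde L-L\|_F\le\sigma/2$. The triangle inequality finishes the proof. ∎

*Proof of Corollary 1.* Here $q=O(1)$, $\eta\to0$, and $S\asymp\sigma^2$. Suppose first that $np\,\sigma^{-2\alpha}\to0$. Since $\sigma^2=O(np)$, this forces $\alpha>1$, so (A2) holds after enlarging $K$. The condition $S\ge C_0q^2N$ follows from $\sigma^2\ge CN$ and $m\to\infty$. A union bound gives $T=o_P(\sigma^2)$, and Theorem 1 yields equivalence.

Otherwise, along a subsequence,

$$\Pr(T\ge C_1\sigma^2)\ge1-\exp(-c\,np\,\sigma^{-2\alpha})$$

is bounded away from zero, where $c$ also depends on the tail constants. Theorem 3 then excludes equivalence. ∎

*Proof of Proposition 1.* Take $a^\pm=1$ and a large constant $B$. Let each error be uniform on $[-1,1]$ with probability $1/2$, and uniform on $\{B\le|u|\le B+1\}$ otherwise. Condition (A1) holds with $K=2$, so the constants in (17) and (18) do not depend on $B$.

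Let the columns of $U$ be the normalized indicators of $q$ equal blocks of rows. Choose an $n\times q$ matrix $V$ whose orthonormal columns have disjoint supports, sum to zero, vanish in the first $q$ coordinates, and have entries $O(\sqrt{q/n})$. Then $L=\sigma UV^T$ has $\nu=O(q)$. Let $E_*$ consist of the first $q$ columns of $E$, and consider

$$G=\left(U+E_*/\sqrt{nq}\right)\left(\sigma V^T+\sqrt{nq}\,[I_q,\ 0]\right),$$

which has rank at most $q$.

On the first $q$ columns, the residual of $G$ is $-\sqrt{nq}\,U$, with loss at most $qn$. The loss of $L$ there is whp at least $(B-1)qn/3$. On the remaining columns, $G-L$ agrees with $\sigma E_*V^T/\sqrt{nq}$, whose Frobenius norm is at most $(B+1)\sigma=o(\sqrt{qn})$. By (18), the loss on these columns increases by at most $o(qn)$.

Hence $F(\hat L-L)\le-(B-7)qn/3$ whp. For large $B$, (17) gives $\|\hat L-L\|_F\ge2\|\tilde L-L\|_F$ whp, so equivalence fails. ∎
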